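# A telescoping proof of the Baillon–Haddad theorem on open convex sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** We derive the Baillon–Haddad theorem on open convex subsets of a Hilbert space from two midpoint inequalities and one telescoping sum. The key step uses neither an inner product nor completeness. Consequently, Lipschitz continuity and cocoercivity of the derivative of a convex function are equivalent on open convex subsets of every normed space.

**Keywords:** Baillon–Haddad theorem, cocoercivity, second differences

**MSC:** 26B25, 47H05, 49J50

## 1 Introduction

If a convex function on a Banach space has an $L$-Lipschitz derivative, then this derivative is even $1/L$-cocoercive. This is the Baillon–Haddad theorem [Baillon and Haddad, 1977, Corollaire 10]. On open convex subsets of a Hilbert space, it was proved for $C^2$ functions in [Bauschke and Combettes, 2010, Theorem 3.3]. The $C^2$ assumption was removed in [Pérez-Aros and Vilches, 2019, Theorem 3.1] by means of generalized Hessians on finite-dimensional subspaces.

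A first-order proof was given in [Wachsmuth and Wachsmuth, 2023, Theorem 2.5]. It shows that a two-sided Taylor estimate yields a Lipschitz derivative, applies this to $\frac2L f-\frac12\|\cdot\|^2$, and converts the resulting nonexpansiveness into cocoercivity. The first of these steps is a form of a classical theorem on functions which are both semiconvex and semiconcave, see [Kryštof and Zajíček, 2021, Section 3] for its history.

In Section 2, we obtain cocoercivity directly from function values, without any of these three steps. Only one-variable calculus and the elementary properties of directional derivatives of convex functions are presupposed. In Section 3, the same argument answers the question about Banach spaces posed in [Wachsmuth and Wachsmuth, 2023, Remark 3.2(ii)].

## 2 The theorem on open convex subsets of Hilbert spaces

All spaces are real, and $L>0$ is fixed. Let $O$ be an open convex subset of a normed space $X$. Differentiability is meant in the sense of Gâteaux, with $f'(x)\in X^\star$. The derivative of $f\colon O\to\mathbb R$ is *$1/L$-cocoercive* if
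$$
\langle f'(y)-f'(x),y-x\rangle\ge\frac1L\|f'(y)-f'(x)\|^2\qquad\forall x,y\in O.
$$
We work with the pair of midpoint inequalities
$$
f(a)+f(b)-\frac L4\|b-a\|^2\;\le\;2f\Big(\frac{a+b}2\Big)\;\le\;f(a)+f(b)\qquad\forall a,b\in O.\tag{2.1}
$$
The idea is to apply one of them to each diagonal of a small parallelogram.

**Lemma 2.1.** *If $f\colon O\to\mathbb R$ is differentiable and satisfies (2.1), then $f'$ is $1/L$-cocoercive.*

*Proof.* Fix $x,y\in O$ and $w\in X$, and write $v:=y-x$ and $p:=f'(y)-f'(x)$. Let $n\in\mathbb N$ be so large that $x+\frac wn$ and $y+\frac wn$ lie in $O$. Since $O$ is convex, it contains $x_i:=x+\frac in v$ and $x_i+\frac wn$ for $i=0,\dots,n$.

The segments $[x_{i-1},x_i+\frac wn]$ and $[x_i,x_{i-1}+\frac wn]$ have the same midpoint $m_i$. Hence, (2.1) gives
$$
f(x_{i-1})+f\big(x_i+\tfrac wn\big)-\frac{L}{4n^2}\|v+w\|^2\;\le\;2f(m_i)\;\le\;f(x_i)+f\big(x_{i-1}+\tfrac wn\big).\tag{2.2}
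$$
The sum over $i=1,\dots,n$ telescopes to
$$
\big[f\big(y+\tfrac wn\big)-f(y)\big]-\big[f\big(x+\tfrac wn\big)-f(x)\big]\le\frac L{4n}\|v+w\|^2.
$$
Multiplying by $n$ and letting $n\to\infty$, we obtain
$$
\langle p,w\rangle\le\frac L4\|v+w\|^2\qquad\forall w\in X.\tag{2.3}
$$
With $w=u-v$, this becomes
$$
\langle p,v\rangle\ge\sup_{u\in X}\Big(\langle p,u\rangle-\frac L4\|u\|^2\Big)=\sup_{r\ge0}\Big(r\|p\|-\frac L4r^2\Big)=\frac1L\|p\|^2.\qquad\square
$$

One condition in the theorem does not assume differentiability, so we need the following routine fact. The linearity argument is the one in [Wachsmuth and Wachsmuth, 2023, Lemma 2.4].

**Lemma 2.2.** *If $f\colon O\to\mathbb R$ is convex, lower semicontinuous and satisfies (2.1), then $f$ is differentiable.*

*Proof.* Fix $x\in O$. By convexity, $\ell(d):=\lim_{t\searrow0}(f(x+td)-f(x))/t$ is finite and sublinear in $d\in X$. Whenever $x\pm d\in O$, (2.1) gives
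$$
0\le f(x+d)+f(x-d)-2f(x)\le L\|d\|^2.
$$
Replacing $d$ by $td$, dividing by $t$ and letting $t\searrow0$, we find $\ell(d)+\ell(-d)=0$. Thus, $\ell$ is linear. By lower semicontinuity, there is $r>0$ such that $x\pm d\in O$ and $f(x-d)\ge f(x)-1$ for $\|d\|\le r$. For these $d$,
$$
\ell(d)\le f(x+d)-f(x)\le f(x)-f(x-d)+Lr^2\le1+Lr^2.
$$
Hence, $\ell\in X^\star$. $\square$

We can now prove the theorem in the form stated by Wachsmuth and Wachsmuth.

**Theorem 2.3 (Baillon–Haddad theorem).** *For a convex function $f\colon O\to\mathbb R$ on an open convex subset $O$ of a Hilbert space, the following conditions are equivalent.*

(i) *$f$ is differentiable with an $L$-Lipschitz derivative.*

(ii) *$f$ is lower semicontinuous and $h:=\frac L2\|\cdot\|^2-f$ is convex on $O$.*

(iii) *$f$ is differentiable with a $1/L$-cocoercive derivative.*

*Proof.* "(i)⇒(ii)": For $x,y\in O$, we have
$$
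\langle h'(y)-h'(x),y-x\rangle=L\|y-x\|^2-\langle f'(y)-f'(x),y-x\rangle\ge0.
$$
So $h$ has a nondecreasing derivative along every segment and is therefore convex. The inequality $f\ge f(x)+\langle f'(x),\cdot-x\rangle$ shows that $f$ is lower semicontinuous at each $x\in O$.

"(ii)⇒(iii)": The right inequality in (2.1) is the midpoint convexity of $f$. The left one is the midpoint convexity of $h$, because
$$
\|a\|^2+\|b\|^2-2\Big\|\frac{a+b}2\Big\|^2=\frac12\|b-a\|^2.
$$
Lemmas 2.2 and 2.1 now give (iii).

"(iii)⇒(i)": For $p:=f'(y)-f'(x)$, we have $\|p\|^2\le L\langle p,y-x\rangle\le L\|p\|\,\|y-x\|$. $\square$

Several ingredients of this proof have precedents. Comparing the diagonals of a parallelogram is the finite-difference form of the classical polarization identity. Inequality (2.3) for small $\|v+w\|$, followed by the same maximization, appears in the proof of [Wachsmuth and Wachsmuth, 2023, Lemma 3.4]. There it is deduced from the descent lemma, and distant points are reached under an extra assumption on the range of $f'$.

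Subdivisions of $[x,y]$ are used in Lemma 2.1 of that paper and in [Drori, 2020, Section 3]. In $\mathbb R^d$, Drori obtains the cocoercivity inequality for neighbouring points of a fine subdivision, and one can deduce "(i)⇒(iii)" from this by summation and the Cauchy–Schwarz inequality. That route needs the descent lemma, and it uses the Lipschitz bound to keep a gradient step inside $O$.

All these earlier arguments choose the optimal test vector locally, so they must first control differences of derivatives in order to stay in $O$. In (2.2), the test vector $w$ is scaled down together with the mesh. Every $w\in X$ is therefore admissible, and we optimize only once, after the summation. This is why no Taylor estimate, no preliminary bound on $f'$ and no case distinction is needed.

## 3 Open convex subsets of normed spaces

In Theorem 2.3, the inner product served only to handle the function $h$. For general norms, $h$ need not be convex under (i), see [Wachsmuth and Wachsmuth, 2023, Example 2.6]. With strong smoothness in its place, the whole theorem carries over.

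**Theorem 3.1.** *For a convex function $f\colon O\to\mathbb R$ on an open convex subset $O$ of a normed space, the following conditions are equivalent.*

(i) *$f$ is differentiable with an $L$-Lipschitz derivative.*

(ii) *$f$ is lower semicontinuous and strongly smooth, that is, for all $x,y\in O$ and $t\in[0,1]$,*
$$
(1-t)f(x)+tf(y)\le f\big((1-t)x+ty\big)+\frac L2t(1-t)\|y-x\|^2.\tag{3.1}
$$

(iii) *$f$ is differentiable with a $1/L$-cocoercive derivative.*

*Proof.* "(i)⇒(ii)": Lower semicontinuity follows as before. Put $v:=y-x$ and $\varphi(t):=\frac L2t^2\|v\|^2-f(x+tv)$. For $0\le s\le t\le1$,
$$
\varphi'(t)-\varphi'(s)=L(t-s)\|v\|^2-\langle f'(x+tv)-f'(x+sv),v\rangle\ge0.
$$
Hence, $\varphi$ is convex, and $\varphi(t)\le(1-t)\varphi(0)+t\varphi(1)$ is (3.1).

"(ii)⇒(iii)": The convexity of $f$ and (3.1) with $t=1/2$ give (2.1), so Lemmas 2.2 and 2.1 apply.

"(iii)⇒(i)": The argument of Theorem 2.3 applies unchanged. $\square$

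For Banach spaces, "(i)⇔(ii)" and "(iii)⇒(i)" are contained in [Wachsmuth and Wachsmuth, 2023, Theorem 3.1]. The implication "(i)⇒(iii)" is the one left open in their Remark 3.2(ii). In particular, the range assumption in their Lemma 3.4 can be dropped.

We close with three limitations.

**Remark 3.2.**

(i) Lower semicontinuity cannot be omitted from condition (ii) of either theorem. A discontinuous linear functional satisfies the rest of that condition, but has no derivative in $X^\star$.

(ii) Openness cannot simply be omitted. The function $f(x_1,x_2)=x_1x_2$, mentioned in [Drori, 2020, Section 1], is convex on $\mathbb R\times\{0\}$. On this line, its gradient $(0,x_1)$ is $1$-Lipschitz but not cocoercive.

(iii) The stronger inequality
$$
f(y)\ge f(x)+\langle f'(x),y-x\rangle+\frac1{2L}\|f'(y)-f'(x)\|^2\qquad\forall x,y\in O
$$
cannot be added to the equivalent conditions. A counterexample on a Euclidean half-plane is given in [Drori, 2020, Section 2].

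## References

Where an arXiv identifier is given, the cited statements and their numbers refer to the arXiv version.

Baillon, J.-B. and Haddad, G. (1977). "Quelques propriétés des opérateurs angle-bornés et $n$-cycliquement monotones". *Israel Journal of Mathematics* 26.2, pp. 137–150.

Bauschke, H. H. and Combettes, P. L. (2010). "The Baillon–Haddad theorem revisited". *Journal of Convex Analysis* 17.3&4, pp. 781–787. arXiv:0906.0807.

Drori, Y. (2020). "On the properties of convex functions over open sets". *Journal of Convex Analysis* 27.4, pp. 1303–1314. arXiv:1812.02419.

Kryštof, V. and Zajíček, L. (2021). "Functions on a convex set which are both $\omega$-semiconvex and $\omega$-semiconcave". arXiv:2103.00524.

Pérez-Aros, P. and Vilches, E. (2019). "An enhanced Baillon–Haddad theorem for convex functions defined on convex sets". *Applied Mathematics & Optimization* 83.3, pp. 2241–2252. arXiv:1904.04885.

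Wachsmuth, D. and Wachsmuth, G. (2023). "A simple proof of the Baillon–Haddad theorem on open subsets of Hilbert spaces". *Journal of Convex Analysis* 30.4, pp. 1319–1328. arXiv:2204.00282.
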